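\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\dif{{\rm d}}
\def\re{{\rm e}}
\def\ri{{\rm i}}
\def\tr{{\rm tr}}
\def\pr{{\rm pr}}
\def\rH{{\rm H}}
\def\equaldist{\stackrel{\rm d}{=}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Effective Degrees of Freedom for Multiple Wavelet Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parindent}{0cm}
\setlength{\parskip}{0.3cm}

\begin{abstract}
Smoothed spectral matrix estimators are routinely treated as Wishart with an effective number of degrees of freedom. Unless the smoothing weights are equal this is an approximation, and its error does not vanish as the record grows. We show that for multiple coherence the error has a known sign. If the largest weight is at most twice the sum of the squared weights, Goodman's distribution bounds the upper tail of multiple coherence. This holds in every dimension, for every value of the true coherence and at every threshold above that value. The constant two is sharp, and an explicit reduction of the degrees of freedom restores the bound for all other weights. The proof rests on an exact formula for the distribution of multiple coherence under arbitrary weights. The results extend to partial coherence. They give asymptotically valid tests for multivariate point processes at a fixed level of smoothing, and the condition holds for the Morlet wavelet with a rectangular or Gaussian window of any width.
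\end{abstract}

\section{Introduction}

Let $N(t)=\{N_1(t),\ldots,N_p(t)\}^{\rm T}$ be a stationary multivariate point process observed on $(0,T]$, with rate $\lambda$ and spectral density matrix $S(f)$. The share of the power in stream $i$ that is explained linearly by a set $J$ of $q$ other streams is the multiple coherence
\begin{equation}\label{coh}
\rho^2_{iJ}(f)=S_{iJ}(f)S_{JJ}(f)^{-1}S_{Ji}(f)\big/S_{ii}(f).
\end{equation}
Ordinary coherence is the case $q=1$. To remove the linear effect of a further set $C$ of $r$ streams, one replaces $S$ by the Schur complement of $S_{CC}$. This gives the partial multiple coherence $\rho^2_{iJ\cdot C}(f)$.

Dependence can be localized in time and scale with the continuous wavelet transform and its temporally smoothed periodogram,
\[
w(a,b)=a^{-1/2}\int_0^T\psi^*\{(t-b)/a\}\dif N(t),\qquad
\Omega(a,b)=\int h_\kappa(u)\,w(a,b+au)w^{\rH}(a,b+au)\dif u,
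\]
where $h$ is a probability density and $h_\kappa(u)=\kappa^{-1}h(u/\kappa)$. Substituting $\Omega$ for $S$ gives the wavelet coherences $\gamma^2_{iJ}$ and $\gamma^2_{iJ\cdot C}$. \citet{CG} showed that $\Omega$ is a weighted sum of periodograms of orthonormal wavelets, with weights $\eta_0\geq\eta_1\geq\cdots$ that sum to one. Following \citet{Walden} and \citet{CW}, they assigned to it a complex Wishart distribution with
\begin{equation}\label{dof}
n=1\Big/\sum_l\eta_l^2
\end{equation}
degrees of freedom. Significance is then read from the distributions of \citet{Goodman}. This is the matrix form of the approximation of \citet{Satt}, and the same step is taken for smoothed periodograms, weighted multitapers and the overlapped segments of \citet{Welch}.

The Wishart law is exact only when the non-zero weights are equal, which temporal smoothing never achieves. One also cannot rely on $n$ being large, since smoothing costs time resolution: the neural data analysis of \citet{CG} has $n\approx4.3$. It is therefore not clear that the resulting tests keep their level, even for an infinitely long record.

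For ordinary coherence the question has been studied through refined approximations and simulation \citep{Bortel,Gallet,Grinsted}. Exact laws are available for the related nonsense correlation of two or three real Gaussian paths \citep{Pillai}. \citet{Bailly} bound the size of the error in Satterthwaite's approximation to a scalar quadratic form. Their bounds do not give its sign, and are not informative at small significance levels. One-sided bounds are known in Behrens--Fisher problems \citep{Hajek,Qiu}, but these use worst-case degrees of freedom in place of (\ref{dof}). We know of no earlier result that establishes the level of a multiple coherence test with the degrees of freedom used in practice.

Here we prove that the single condition
\begin{equation}\label{cond}
n\eta_0\leq2
\end{equation}
makes these tests conservative, whatever the number of streams and the significance level, and that no larger constant does so.

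\section{Temporally smoothed wavelet periodogram}

\subsection{Formulation}

The weights $\eta_l$ are the eigenvalues of the kernel $K(s,t)=\int h_\kappa(u)\psi(s-u)\psi^*(t-u)\dif u$. We work with complex valued wavelets throughout, under the mixing condition of \citet{Brill}.

\begin{assumption}\label{a1}
The process $N(t)$ is strictly stationary, has moments of all orders, and its reduced cumulant measures of every order $k\geq2$ have finite total variation.
\end{assumption}

\begin{assumption}\label{a2}
The wavelet is $\psi(t)=\psi_0(t)\re^{\ri2\pi\omega t}$, where $\psi_0$ is bounded and integrable, with $\|\psi_0\|=1$ and Fourier transform $\Psi_0$. As $T\to\infty$ we keep $\psi_0$, $h$ and $\kappa$ fixed, while $a\to\infty$ and $\omega/a\to f_*<\infty$. Either (i) $\omega=0$ and $\Psi_0(f)=0$ for $f\leq0$, or (ii) $\omega\to\infty$ and $a^{1/2}\Psi_0(-\omega)\to0$. Furthermore $a\int h_\kappa(u)\varepsilon_T^2(u)\dif u\to0$, where $\varepsilon_T(u)$ is the integral of $|\psi_0(t-u)|$ over $\{t:b+at\notin(0,T]\}$.
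\end{assumption}

Case (i) covers analytic wavelets. Case (ii) covers the Morlet family $\psi_0(t)=\pi^{-1/4}\re^{-t^2/2}$, which is only approximately analytic for fixed $\omega$. The weights do not depend on $\omega$. The final condition excludes edge effects.

\subsection{Limit under stationarity}

Let $Z_0,Z_1,\ldots$ be independent circular complex normal $p$-vectors with covariance $\Sigma$. We write $\mathcal{W}_p(\eta,\Sigma)$ for the law of $\sum_l\eta_lZ_lZ_l^{\rH}$. The following is obtained by the cumulant argument of \citet{CG}.

\begin{proposition}\label{p:limit}
Under Assumptions \ref{a1} and \ref{a2}, $\Omega(a,b)$ converges in distribution to $\mathcal{W}_p\{\eta,S(f_*)\}$.
\end{proposition}

Translates of $\psi$ are linearly independent, so $K$ has infinite rank and $1/\eta_0<n$. In the limit $\pr(\Omega_{ii}>t\Sigma_{ii})\geq\re^{-t/\eta_0}$, whereas the Wishart tail decays at exponential rate $n$. Theorem 2 of \citet{CG} should therefore be read as a two-moment approximation. For the spectrum itself, that approximation understates extreme tail probabilities by an unbounded factor. Coherence turns out to behave in the opposite way.

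\section{Statistical properties of multiple coherence}

\subsection{Exact distributional results}

In this section $\Omega\sim\mathcal{W}_p(\eta,\Sigma)$, where $\Sigma$ is positive definite and $\eta$ is any finite or infinite ordered list of positive weights that sum to one, with more than $q+r$ entries. Coherences computed from $\Omega$ are denoted by $\gamma^2$, and those computed from $\Sigma$ by $\rho^2$. Let $G_0,G_1,\ldots$ be independent standard exponential variables and $Q_j=\sum_l\eta_l^jG_l$. Let $e_k$ be the $k$th elementary symmetric function, with $e_0=1$, and let $\eta_{-l}$ be the list with entry $l$ deleted.

\begin{theorem}\label{t:exact}
Let $\rho^2_{iJ}=0$ and $|J|=q$. For $0<x<1$ and $c=x/(1-x)$,
\begin{equation}\label{exact}
\pr(\gamma^2_{iJ}>x)=(1+c)\sum_{k=0}^{q-1}E\left\{\exp\left(-\frac{cQ_1^2}{Q_2}\right)\left(\frac{cQ_1}{Q_2}\right)^k\sum_l\frac{\eta_l^2G_l}{Q_2}\,e_k(\eta_{-l})\right\}.
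\end{equation}
\end{theorem}

For $n$ equal weights, (\ref{exact}) reduces to the tail of the Beta$(q,n-q)$ distribution. The non-null law is determined by the null law through a rule that does not involve the weights.

\begin{proposition}\label{p:nonnull}
Let $\rho^2=\rho^2_{iJ}$ and $R=1/(1-\gamma^2_{iJ})$, and let $R_0$ be distributed as $R$ is when $\Sigma=I$. Let $\xi$ be the first coordinate of an independent uniform unit vector in $\mathbb{C}^q$. Then
\begin{equation}\label{mobius}
R\equaldist\big|R_0^{1/2}+\rho\,\xi\,(R_0-1)^{1/2}\big|^2\big/(1-\rho^2).
\end{equation}
\end{proposition}

\subsection{Effective degrees of freedom}

For real $m>q$, define the density on $(0,1)$
\[
g_{q,m,\rho}(x)=\frac{\Gamma(m)}{\Gamma(q)\Gamma(m-q)}(1-\rho^2)^m x^{q-1}(1-x)^{m-q-1}\,{}_2F_1(m,m;q;\rho^2x).
\]
For integer $m$, this is the density of the multiple coherence of a complex Wishart matrix with $m$ degrees of freedom \citep{Goodman}. The following is our main result.

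\begin{theorem}\label{t:main}
Let $|J|=q\geq1$, $|C|=r\geq0$ and $\rho^2=\rho^2_{iJ\cdot C}$. For every real $m$ with
\begin{equation}\label{m}
q<m\leq\min(n-r,\ 2/\eta_0-2r),
\end{equation}
it holds that
\begin{equation}\label{main}
\pr(\gamma^2_{iJ\cdot C}>x)\leq\int_x^1g_{q,m,\rho}(y)\dif y\qquad(\rho^2\leq x<1).
\end{equation}
In particular, if $n\eta_0\leq2$, $n>q$ and $\rho^2_{iJ}=0$, then $\gamma^2_{iJ}$ is stochastically no larger than a {\rm Beta}$(q,n-q)$ variable.
\end{theorem}

For partial coherence the customary value $m=n-r$ is thus admissible when $(n+r)\eta_0\leq2$. Weights that violate (\ref{cond}) are covered by using $2/\eta_0$ in place of $n$.

When $q=1$, the null bound follows from (\ref{exact}) and the inequality $Q_1^2/Q_2\geq2nQ_1-n^2Q_2$. The main work is for $q\geq2$. There the tail is no longer a Laplace transform of $Q_1^2/Q_2$, and the terms of (\ref{exact}) cannot be bounded one at a time. We instead compare the differential equations in $x$ that link the tails for $q-1$ and $q$ streams. The source term is expressed through the inclusion probabilities of a weighted sample of size $q$, and an integration by parts shows that its accumulated effect has one sign.

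\subsection{Sharpness}

The bound loses nothing under heavy smoothing. Suppose that $\Sigma=I$, $q$ is fixed and $n\to\infty$ subject to (\ref{cond}). Then $\Omega\to I$ and $nQ_2\to1$ in probability, and $\Omega_{Ji}$ is conditionally normal with covariance $Q_2I$. Hence $n\gamma^2_{iJ}$ tends to a Gamma$(q)$ variable, and the size of the test tends to its nominal value.

The constant in (\ref{cond}) cannot be raised, for any number of streams.

\begin{theorem}\label{t:sharp}
Fix $\theta>2$, $q\geq1$ and $(\theta-1)^{-2}<x<1$. Let $\Sigma=I$ and let the weights be proportional to $(\theta,1,\ldots,1)$, with $L$ ones. Then $n\eta_0\leq\theta$, and
\[
\pr(\gamma^2_{iJ}>x)\Big/\int_x^1g_{q,n,0}(y)\dif y
\]
tends to infinity exponentially fast in $L$.
\end{theorem}

Nor can the single stream $i$ be replaced by a group. Thus Theorem \ref{t:main} does not follow from a general ordering between $\Omega$ and a Wishart matrix.

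\begin{proposition}\label{p:blocks}
Let $\Omega\sim\mathcal{W}_4(\eta,I)$ have $2\times2$ diagonal blocks $\Omega_{11}$ and $\Omega_{22}$. There are weights with $n>4$ and $n\eta_0<2$ for which $1-\det\Omega/(\det\Omega_{11}\det\Omega_{22})$ is not stochastically dominated by the same statistic of a complex Wishart matrix with $n$ degrees of freedom.
\end{proposition}

The violation we exhibit occurs at small values of the statistic. We do not settle the upper tail for two groups. We also do not treat real valued wavelets, or the likelihood ratio test for stationarity of \citet{CG}.

\section{Test for coherence}

\subsection{Formulation}

Proposition \ref{p:limit}, Theorem \ref{t:main} and the continuous mapping theorem give the following.

\begin{corollary}\label{cor}
Let Assumptions \ref{a1} and \ref{a2} hold with $S(f_*)$ positive definite. Let $m$ satisfy (\ref{m}) and let $\rho^2=\rho^2_{iJ\cdot C}(f_*)$. For $\rho^2<x<1$,
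\[
\limsup_{T\to\infty}\pr\{\gamma^2_{iJ\cdot C}(a,b)\geq x\}\leq\int_x^1g_{q,m,\rho}(y)\dif y.
\]
\end{corollary}

The Beta$(q,m-q)$ test of zero coherence therefore has asymptotic size at most $\alpha$ for every $\alpha$, with $\kappa$ fixed. Since small levels are included, it can be combined with a Bonferroni correction over any fixed number of time-scale points. By (\ref{mobius}), $g_{q,m,\rho}$ puts mass at least $1/2$ above $\rho^2$. Goodman's lower confidence limits are therefore also asymptotically valid, at every confidence level above $1/2$.

It remains to verify (\ref{cond}). Let $\mathcal{P}(x)=\int\psi(t)\psi^*(t-x)\dif t$ and $I_j=\int|x|^j|\mathcal{P}(x)|^2\dif x$. The rectangular window is the uniform density on $(-1/2,1/2)$.

\begin{proposition}\label{p:weights}
Condition (\ref{cond}) holds in each of the following cases.
\begin{enumerate}
\item[(i)] The window is rectangular and $\sup|\Psi_0|^2\leq2(I_0-I_1/\kappa)$.
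\item[(ii)] The weights can be arranged as a log-concave sequence.
\item[(iii)] The wavelet is Morlet, the window is rectangular or Gaussian, and $\kappa>0$ is arbitrary.
\item[(iv)] The weights are the eigenvalues of Welch's estimator with any taper and at most $50\%$ overlap.
\end{enumerate}
\end{proposition}

The classical Fourier estimators also have a weighted multitaper form \citep{Walden}, so Theorem \ref{t:main} applies to their Gaussian limits. Case (ii) includes periodograms smoothed with triangular, Epanechnikov or Gaussian weights.

\subsection{Worked example}

The Morlet wavelet has $|\mathcal{P}(x)|^2=\re^{-x^2/2}$, so $I_0=(2\pi)^{1/2}$ and $I_1=2$. A rectangular window with $\kappa=10$ gives $n=4.335$ and $n\eta_0\leq1.54$. The $5\%$ critical values of Beta$(q,n-q)$, rounded up, are $0.593$, $0.825$ and $0.961$ for $q=1,2,3$. The first is the contour drawn by \citet{CG} for a pair of neurons. Corollary \ref{cor} shows that all three are asymptotically valid, although $n$ is small and the limit of $\Omega$ is not Wishart.

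\section*{Supplementary material: proofs}

We use two standard tools. Chebyshev's association inequality states that two increasing functions of one random variable have non-negative covariance. The Stein identity for the exponential law \citep{DZ} gives, for finitely many $G_l$,
\begin{equation}\label{stein}
E\sum_l\{\chi_l-G_l\chi_l+G_l\partial_l\chi_l\}=0,\qquad\partial_l=\partial/\partial G_l.
\end{equation}
It holds by integration by parts whenever the functions $\chi_l(G)$ are smooth on the open orthant and $\chi_l$ and $G_l\partial_l\chi_l$ are bounded. This is so in both uses below.

\subsection*{Proof of Proposition \ref{p:limit}}

For $g\in L^2(\mathbb{R})$ put
\[
v(g)=a^{-1/2}\int_{-\infty}^\infty g^*\{(t-b)/a\}\re^{-\ri2\pi\omega(t-b)/a}\{\dif N(t)-\lambda\dif t\}.
\]
By Assumption \ref{a1}, $S$ is bounded and continuous, so $E\|v(g)\|^2=O(\|g\|^2)$ uniformly in $T$. Up to a scalar phase, $w(a,b+au)$ equals $v\{\psi_0(\cdot-u)\}$ plus an error with second moment $O\{a|\Psi_0(-\omega)|^2+a\varepsilon_T^2(u)+\varepsilon_T(u)\}$. Let $\varphi_l$ be the orthonormal eigenfunctions of $K$ for $\omega=0$. Expanding $\psi_0(\cdot-u)$ in them gives
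\[
\Omega(a,b)=\sum_l\eta_lv(\varphi_l)v(\varphi_l)^{\rH}+o_p(1).
\]
Each $\varphi_l$ is the convolution of $\psi_0$ with an integrable function, so it is bounded and integrable. Let $\Phi_l$ be its Fourier transform. Then
\begin{align*}
E\{v(\varphi_l)v(\varphi_j)^{\rH}\}&=\int\Phi_l^*(f)\Phi_j(f)S\{(f+\omega)/a\}\dif f\to\delta_{lj}S(f_*),\\
E\{v(\varphi_l)v(\varphi_j)^{\rm T}\}&=\int\Phi_l^*(f)\Phi_j^*(-f-2\omega)S\{(f+\omega)/a\}\dif f\to0.
\end{align*}
The second integrand vanishes in case (i), and in case (ii) its two factors separate as $\omega\to\infty$. Joint cumulants of order $k\geq3$ are $O(a^{1-k/2})$ by Assumption \ref{a1}. Hence finitely many $v(\varphi_l)$ converge jointly to the $Z_l$. The terms with $l\geq L$ have expected trace $O(\sum_{l\geq L}\eta_l)$ uniformly in $T$, which completes the proof. \qed

\subsection*{Proof of Theorem \ref{t:exact}}

The first lemma is equivalent to the noiseless case of an outage formula of \citet{Gao}. We include a short proof.

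\begin{lemma}\label{l:binom}
Let $B$ be Hermitian with eigenvalues $1,-\nu_1,\ldots,-\nu_{L-1}$, where $\nu_j>0$. Let $X$ be an $L\times q$ matrix of independent standard complex normal variables, with $q<L$. Then $X^{\rH}BX$ has a positive eigenvalue with probability $\sum_{k<q}e_k(\nu)/\prod_j(1+\nu_j)$.
\end{lemma}

\begin{proof}
By unitary invariance we may write $X^{\rH}BX=x_0x_0^{\rH}-\Xi$, where $\Xi=\sum_j\nu_jx_jx_j^{\rH}$ and the $x_j$ are independent standard normal vectors in $\mathbb{C}^q$. There is no positive eigenvalue if and only if $x_0=\Xi^{1/2}\beta$ with $\|\beta\|\leq1$. Changing variables and using unitary invariance again, the probability of this is
\[
\pi^{-q}\int_{\|\beta\|\leq1}E(\re^{-\beta^{\rH}\Xi\beta}\det\Xi)\dif\beta=\int_0^1\frac{s^{q-1}}{(q-1)!}E(\re^{-s\Xi_{11}}\det\Xi)\dif s.
\]
Expand $\det\Xi$ by the Cauchy--Binet formula. Cross terms between different permutations have mean zero, so the last integrand equals
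\[
\sum_j\frac{\nu_j}{(1+s\nu_j)^2}\,\frac{e_{q-1}(s\nu_{-j})}{\prod_{l\neq j}(1+s\nu_l)}.
\]
This is the derivative in $s$ of the probability of at least $q$ successes in independent trials with odds $s\nu_j$. Integrate and take complements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
By invariance we may take $\Sigma=I$. First suppose there are $L<\infty$ weights, and let $\Lambda={\rm diag}(\eta)$. With $X$ as in Lemma \ref{l:binom} and $Y$ an independent standard normal $L$-vector,
\[
\gamma^2_{iJ}=\max_{\beta\neq0}\frac{|Y^{\rH}\Lambda X\beta|^2}{(Y^{\rH}\Lambda Y)(\beta^{\rH}X^{\rH}\Lambda X\beta)}.
\]
Put $\tilde G_l=|Y_l|^2$ and $\tilde Q=\sum_l\eta_l\tilde G_l$. Then $\gamma^2_{iJ}>x$ if and only if $X^{\rH}BX$ has a positive eigenvalue, where $B=\Lambda YY^{\rH}\Lambda/(x\tilde Q)-\Lambda$. The matrix $B$ has one positive and $L-1$ negative eigenvalues, and
\begin{equation}\label{char}
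\det(I-sB)=\prod_l(1+s\eta_l)\left\{1-\frac1{x\tilde Q}\sum_l\frac{s\eta_l^2\tilde G_l}{1+s\eta_l}\right\}.
\end{equation}
Let $s$ be the unique positive zero of (\ref{char}), so that $sB$ has eigenvalues $1,-\nu_1,\ldots,-\nu_{L-1}$.

Change variables to $G_l=\tilde G_l/(1+s\eta_l)$, and define $Q_1,Q_2$ from these. Then $x\tilde Q=sQ_2$ and $\tilde Q=Q_1+sQ_2$, so $s=cQ_1/Q_2$. Thus $G\mapsto\tilde G$ is a smooth bijection of the open orthant, and $\sum\tilde G_l=\sum G_l+cQ_1^2/Q_2$. Evaluating (\ref{char}) at $ts$ and dividing by $1-t$ gives
\begin{equation}\label{gen}
\prod_j(1+t\nu_j)=\sum_l\frac{\eta_l^2G_l}{Q_2}\prod_{j\neq l}(1+ts\eta_j).
\end{equation}
The Jacobian matrix of $G\mapsto\tilde G$ is diagonal plus rank one, and $\partial_ls=s(\eta_l/Q_1-\eta_l^2/Q_2)$. Its determinant is therefore
\[
\prod_j(1+s\eta_j)\left\{1+\sum_l\frac{\eta_lG_l\partial_ls}{1+s\eta_l}\right\}
=\prod_j(1+s\eta_j)\sum_l\frac{(1+c)\eta_l^2G_l}{Q_2(1+s\eta_l)}=(1+c)\prod_j(1+\nu_j).
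\]
Apply Lemma \ref{l:binom} conditionally on $Y$ and integrate. The Jacobian cancels the denominator in the lemma, and (\ref{gen}) identifies $e_k(\nu)$. This proves (\ref{exact}).

For infinitely many weights, truncate the list. Both sides are unchanged by rescaling the weights. The $k$th integrand is at most $\re^{-sQ_1}s^k/k!\leq Q_1^{-k}\leq(\sum_{l\leq k}\eta_lG_l)^{-k}$, which is integrable. Dominated convergence gives (\ref{exact}) at continuity points of the left side. It also shows that the right side is continuous in $x$, so the identity holds everywhere.
\end{proof}

\subsection*{Proof of Proposition \ref{p:nonnull}}

We first show that if $1-1/R_0$ is Beta$(q,m-q)$ for a real $m>q$, then the right side of (\ref{mobius}) corresponds to the density $g_{q,m,\rho}$. Let $v$ be a rotation invariant vector in the unit ball of $\mathbb{C}^q$ with $\|v\|^2=1-1/R_0$. Its density with respect to the measure $(1-\|v\|^2)^{-q-1}\dif v$ is proportional to $(1-\|v\|^2)^m$. There is an involution $\phi$ of the ball that preserves this measure and satisfies
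\[
1-\|\phi(v)\|^2=(1-\rho^2)(1-\|v\|^2)/|1+\rho v_1|^2
\]
\citep[\S2.2]{Rudin}. The right side of (\ref{mobius}) is $1/(1-\|\phi(v)\|^2)$, and the density of $\phi(v)$ is that of $v$ multiplied by $(1-\rho^2)^m|1+\rho v_1|^{-2m}$. The average of $|1+\rho v_1|^{-2m}$ over $\|v\|^2=x$ is ${}_2F_1(m,m;q;\rho^2x)$, which gives the claim. By Goodman's formula, (\ref{mobius}) therefore holds for Wishart matrices.

Now take $p=q+1$ and write $\Omega=\Sigma^{1/2}W\Sigma^{1/2}$, where the law of $W$ is invariant under unitary conjugation. Then $R=(e^{\rH}We)(f^{\rH}W^{-1}f)$, where $e$ and $f$ are the $i$th columns of $\Sigma^{1/2}$ and $\Sigma^{-1/2}$. Condition on the eigenvalues of $W$. The variable $R^j$ is the quadratic form of $W^{\otimes j}\otimes(W^{-\rm T})^{\otimes j}$ at the vector $e^{\otimes j}\otimes(f^*)^{\otimes j}$, which lies in ${\rm Sym}^j\otimes{\rm Sym}^j$.

As a representation of the unitary group, this is the space of polynomials on $\mathbb{C}^p$ of bidegree $(j,j)$. It is the orthogonal sum of the harmonic spaces $H(l,l)$, $0\leq l\leq j$, which are irreducible and inequivalent \citep[Chapter 12]{Rudin}. By Schur's lemma,
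\[
E(R^j)=\sum_{l=0}^jd_{jl}(\Sigma)\,\sigma_l .
\]
Here $\sigma_l$ is the normalized character of $H(l,l)$, extended to $GL_p(\mathbb{C})$ and evaluated at $W$, and $d_{jl}(\Sigma)$ is the squared norm of the $l$th component of the vector. We have $d_{jj}(I)>0$, because the polynomial $|z_i|^{2j}$ is not divisible by $\|z\|^2$. The triangular system for $\Sigma=I$ can thus be solved for the $\sigma_l$. It follows that $E(R^j)=EP_j(R_0)$ for a polynomial $P_j$ that depends only on $\Sigma$.

By circular symmetry of $\xi$, the $j$th moment of the right side of (\ref{mobius}) is $E\tilde P_j(R_0)$ for another such polynomial. The two expectations agree for Wishart matrices with any large number $m$ of degrees of freedom. For these, $E(R_0-1)^l$ is of exact order $m^{-l}$, which forces $P_j=\tilde P_j$. Given the eigenvalues of $W$, the two sides of (\ref{mobius}) are bounded and have equal moments, and hence equal laws. Integrating over the eigenvalues finishes the proof. \qed

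\subsection*{Lemmas for Theorem \ref{t:main}}

In this subsection the list of weights is finite, $\Sigma=I$, $r=0$ and $m$ satisfies (\ref{m}). Rescale the weights to $u_l=m\eta_l$, so that
\begin{equation}\label{norm}
0<u_l\leq2,\qquad\sum_lu_l=m,\qquad\sum_lu_l^2\leq m.
\end{equation}
Redefine $Q_j=\sum_lu_l^jG_l$. Let $p_l=u_lG_l/Q_1$, and write $\av{g}=\sum_lp_lg_l$ for the corresponding random average. Put
\[
\zeta=\av{u}=Q_2/Q_1,\qquad z=1/\zeta,\qquad D=Q_1^2/Q_2,\qquad V=\av{(u-\zeta)^2}.
\]
For a non-random list $g$,
\begin{equation}\label{deriv}
G_l\partial_l\av{g}=p_l(g_l-\av{g}),\qquad G_l\partial_l\log z=p_l(1-zu_l),\qquad G_l\partial_l\log D=p_l(2-zu_l).
\end{equation}
Suppose a set of $q$ indices is drawn with probability proportional to the product of its weights. It contains $l$ with probability $\varpi_l=u_le_{q-1}(u_{-l})/e_q(u)$. Thus $\sum_l\varpi_l=q$ and $1-\varpi_l=e_q(u_{-l})/e_q(u)$. Define
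\[
A=\av{\varpi},\qquad M=\av{(zu-1)\varpi}/A,\qquad\mathcal{E}(\,\cdot\,)=e_q(u)\,E(z^q\re^{-cD}\,\cdot\,).
\]
Finally, let $F_q(c)=\pr\{\gamma^2_{iJ}>c/(1+c)\}$ for $|J|=q$, and $F_0=0$. Theorem \ref{t:exact} states that
\begin{equation}\label{incr}
F_q-F_{q-1}=(1+c)c^{q-1}\mathcal{E}(A).
\end{equation}

\begin{lemma}\label{l:dens}
It holds that $-F_q'(c)=c^{q-1}\mathcal{E}\{q-qA+(cD-q)AM\}$.
\end{lemma}

\begin{proof}
Since $\av{zu}=1$, the claim can be written as
\[
-F_q'(c)=c^{q-1}E\Big[z^q\re^{-cD}\sum_lp_le_q(u_{-l})\{qzu_l-cD(zu_l-1)\}\Big].
\]
In this form it is true for $q=0$. Assume it for $q-1$. Substituting $e_{q-1}(u_{-l})=e_q(u)\varpi_l/u_l$, and separately differentiating (\ref{incr}), gives
\begin{align*}
-F_{q-1}'&=c^{q-2}\mathcal{E}\{(q-1-cD)A+cQ_1\av{\varpi/u}\},\\
(F_q-F_{q-1})'&=c^{q-2}\mathcal{E}[\{q-1+qc-(1+c)cD\}A].
\end{align*}
Hence $-F_q'=c^{q-1}\mathcal{E}\{Q_1\av{\varpi/u}+cDA-qA\}$. By (\ref{deriv}), identity (\ref{stein}) with $\chi_l=z^q\re^{-cD}\varpi_l$ reads
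\[
\mathcal{E}\{q-Q_1\av{\varpi/u}-qAM-cDA(1-M)\}=0.
\]
Adding $c^{q-1}$ times this identity proves the claim.
\end{proof}

For the next two lemmas let $2\leq q<m$, and set
\[
k=q-1,\qquad\epsilon=\frac{m-q}{m-1}\in(0,1),\qquad\mu=\max(1-2k/m,\,0).
\]

\begin{lemma}\label{l:incl}
(i) The probability $\varpi_l$ is an increasing function of $u_l$, and $\varpi_l/u_l$ is a decreasing one. (ii) For every $l$, $qu_l(1-\varpi_l)\geq\epsilon(m-u_l)\varpi_l$. (iii) It holds that $\epsilon\mu z^2V\leq M\leq z^2V$.
\end{lemma}

\begin{proof}
Fix $j\neq l$, and let $\tilde e_k$ and $\tilde e_{k-1}$ be computed with both entries deleted. They are positive, as the list has more than $q$ entries. Part (i) follows from
\begin{equation}\label{pair}
\begin{gathered}
e_q(u)\varpi_l/u_l=\tilde e_k+u_j\tilde e_{k-1},\qquad e_q(u)\varpi_j/u_j=\tilde e_k+u_l\tilde e_{k-1},\\
e_q(u)(\varpi_j-\varpi_l)=(u_j-u_l)\tilde e_k.
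\end{gathered}
\end{equation}

For any positive list $v$ and integer $s\geq1$, $e_{s-1}(v_{-l})$ decreases with $v_l$. Chebyshev's inequality with weights $v_l$ therefore gives
\[
e_1(v)e_s(v)-(s+1)e_{s+1}(v)=\sum_lv_l^2e_{s-1}(v_{-l})\leq\frac{\sum v_l^2}{\sum v_l}\,s\,e_s(v).
\]
Let $v$ be $u$ with $d\leq2$ entries deleted. Then $(\sum v_l)^2/\sum v_l^2\geq\sum(2v_l-v_l^2)\geq m-d$, by (\ref{norm}) and $2u_l-u_l^2\leq1$. So, for $s\geq0$,
\begin{equation}\label{esym}
(s+1)e_{s+1}(v)\geq\{1-s/(m-d)\}\,e_1(v)e_s(v).
\end{equation}
Taking $d=1$ and $s=k$ gives (ii).

By (i) and Chebyshev's inequality with weights $p_lu_l$,
\begin{equation}\label{cheb}
\av{u^s\varpi}\leq zA\av{u^{s+1}}\qquad(s=1,2).
\end{equation}
The case $s=1$ is the upper bound in (iii).

For the lower bound, let $\sigma=u_j+u_l$. By (\ref{norm}), $\sigma\leq4$ and $\sigma^2\leq2m$, so
\[
m-\sigma=\frac{m^2-\sigma^2}{m+\sigma}\geq\frac{m(m-2)}{m+4}.
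\]
Now (\ref{esym}) with $d=2$ and $s=k-1$ gives $k\tilde e_k/\tilde e_{k-1}\geq(m-q)m/(m+4)$. Consequently
\[
\frac{\tilde e_k}{\tilde e_k+u_j\tilde e_{k-1}}\geq\frac{(m-q)m}{(m-q)m+2k(m+4)}\geq\epsilon\mu.
\]
The last step follows from the identity
\[
m^2(m-1)-(m-2k)\{(m-q)m+2k(m+4)\}=k\{(m-4)^2+2(k-1)(m+8)\}.
\]
By (\ref{pair}), $\varpi_j-\varpi_l\geq\epsilon\mu(u_j-u_l)\varpi_l/u_l$ whenever $u_j\geq u_l$. Therefore
\begin{align*}
\zeta AM&=\sum_{l,j}p_lp_j(u_j-u_l)_+(\varpi_j-\varpi_l)\geq\epsilon\mu\sum_lp_l\frac{\varpi_l}{u_l}\sum_jp_j(u_j-u_l)_+^2\\
&\geq\epsilon\mu\av{\varpi/u}V\geq\epsilon\mu zAV.
\end{align*}
Both inequalities on the second line are Chebyshev's. The first holds because the inner sum decreases with $u_l$ and averages to $V$. The second is $A\leq\av{u}\av{\varpi/u}$.
\end{proof}

\begin{lemma}\label{l:key}
Let $\mathcal{H}$ be a smooth, bounded, positive function on $(0,\infty)$ such that $\tau=-D\mathcal{H}'(D)/\mathcal{H}(D)$ always lies in $[0,m]$. Then
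\begin{equation}\label{key}
E\big[z^q\mathcal{H}(D)\{q-mA+(\tau-q)AM\}\big]\geq0.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{l:incl}(ii), $q\av{zu(1-\varpi)}\geq\epsilon A(mz-1-M)$. As $m-q=\epsilon(m-1)$, the expression in braces in (\ref{key}) equals
\begin{equation}\label{step1}
q\av{zu(1-\varpi)}-(m-q)A+\tau AM\geq\epsilon A\{m(z-1)-M+\tau M/\epsilon\}.
\end{equation}

Put $\delta=1-\zeta$ and $U=z\av{u(u-\zeta)^2}$. Apply (\ref{stein}) with $\chi_l=z^q\mathcal{H}(D)A\,u_l(u_l-\zeta)$. We have $\sum_lG_l\chi_l=0$, $\av{u(u-\zeta)}=V$ and $\av{u(u-\zeta)(zu-1)}=U$. So (\ref{deriv}) gives
\[
E\Big[z^q\mathcal{H}A\Big\{\sum_lu_l(u_l-\zeta)-qU-\tau(V-U)-V+\frac{\av{u(u-\zeta)(\varpi-A)}}{A}\Big\}\Big]=0.
\]
The sum is at most $m\delta$ by (\ref{norm}). By (\ref{cheb}), $\av{u^2(\varpi-A)}\leq Az\av{u^2(u-\zeta)}=A(U+V)$. The final term in braces is thus at most $U+V-\zeta^2M$, and
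\begin{equation}\label{step2}
E\big[z^q\mathcal{H}A\{m\delta-kU-\tau(V-U)-\zeta^2M\}\big]\geq0.
\end{equation}
Compare (\ref{step1}) with (\ref{step2}), and use $z-1-\delta=z\delta^2$. It suffices to prove the pointwise inequality
\[
\mathcal{Q}(\tau)=mz\delta^2+kU+\tau(V-U)+(\tau/\epsilon-1+\zeta^2)M\geq0.
\]
Since $\mathcal{Q}$ is affine in $\tau$, only $\tau=0$ and $\tau=m$ need checking.

Let $y=zV$ and $U'=2y-U=z\av{(2-u)(u-\zeta)^2}$. As $0<u_l\leq2$, we have $y\leq2-\zeta$. The Cauchy--Schwarz inequality, applied to $V=\av{u(u-\zeta)}=-\av{(2-u)(u-\zeta)}$, gives $U\geq y^2$ and $U'\geq\zeta y^2/2$. We also use
\begin{equation}\label{elem}
z\delta^2+U'/2\geq|\delta|y,\qquad(1-\zeta^2)z^2V=z\delta^2y+2\delta y,
\end{equation}
the first of which follows from the bound on $U'$ and the arithmetic-geometric mean inequality.

If $\zeta\geq1$, every term of $\mathcal{Q}(0)$ is non-negative. If $\zeta<1$, then $M\leq z^2V$, $k\geq1$ and $m-y\geq\zeta$ give
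\[
\mathcal{Q}(0)\geq z\delta^2(m-y)+y^2-2\delta y\geq(\delta-y)^2\geq0.
\]
In $\mathcal{Q}(m)$ the coefficient of $M$ is positive, so we may replace $M$ by $\epsilon\mu z^2V$. Using also $m-k\leq m(1+\mu)/2$,
\begin{align*}
\mathcal{Q}(m)&\geq mz\delta^2+m\zeta y-m(1+\mu)(y-U'/2)+\mu\{mzy-\epsilon(z\delta^2y+2\delta y)\}\\
&=(1-\mu)m(z\delta^2+U'/2-\delta y)+\mu\{(m-\epsilon)z\delta^2y+m(z\delta^2+U')-2\epsilon\delta y\}.
\end{align*}
Both terms are non-negative by (\ref{elem}), since $m>2$ and $\epsilon<1$.
\end{proof}

\subsection*{Proofs of Theorems \ref{t:main} and \ref{t:sharp}}

\begin{proof}[Proof of Theorem \ref{t:main}]
We begin in the setting of the previous subsection. Let $\bar F_q(c)$ be the probability that a Beta$(q,m-q)$ variable exceeds $c/(1+c)$, and put $\Delta_q=F_q-\bar F_q$. We show that $\Delta_q\leq0$ by induction on $q<m$.

For $q=1$, let $v_l=2u_l-u_l^2$. By (\ref{norm}), $0\leq v_l\leq1$ and $\sum v_l\geq m$. Since $D\geq2Q_1-Q_2=\sum v_lG_l$ and $1+cv_l\geq(1+c)^{v_l}$,
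\[
F_1(c)=(1+c)E(\re^{-cD})\leq(1+c)\prod_l(1+cv_l)^{-1}\leq(1+c)^{1-m}=\bar F_1(c).
\]
For $q\geq2$, the beta tails satisfy
\[
\bar F_q-\bar F_{q-1}=\binom{m-1}{q-1}c^{q-1}(1+c)^{1-m},\qquad-\bar F_q'=\frac{m-q}{1+c}(\bar F_q-\bar F_{q-1}).
\]
Together with (\ref{incr}) and Lemma \ref{l:dens}, this yields
\begin{multline*}
\frac{\dif}{\dif c}\{(1+c)^{m-q}\Delta_q\}=(m-q)(1+c)^{m-q-1}\Delta_{q-1}\\
-(1+c)^{m-q}c^{q-1}\mathcal{E}\{q-mA+(cD-q)AM\}.
\end{multline*}
Integrate over $(0,c_1)$. As $\Delta_q(0)=0$ and $\Delta_{q-1}\leq0$, the quantity $(1+c_1)^{m-q}\Delta_q(c_1)$ is at most $-e_q(u)$ times the left side of (\ref{key}), with
\[
\mathcal{H}(D)=\int_0^{c_1}(1+c)^{m-q}c^{q-1}\re^{-cD}\dif c.
\]
This function decreases, while $D^m\mathcal{H}(D)=\int_0^{c_1D}(D+t)^{m-q}t^{q-1}\re^{-t}\dif t$ increases. Hence $0\leq\tau\leq m$, and Lemma \ref{l:key} gives $\Delta_q(c_1)\leq0$.

For infinitely many weights, truncate and renormalize. The values of $n$ and $\eta_0$ converge, so the truncated lists admit values $m_L\to m$. The coherences converge almost surely, and the bound passes to the limit by Fatou's lemma.

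Next let $\Sigma$ be general, with $r=0$. Write $R_0=\cosh^2t$ in (\ref{mobius}), where $t\geq0$. Then $\gamma^2_{iJ}>x$ has the same probability as
\[
|\cosh t+\rho\xi\sinh t|^2>(1-\rho^2)/(1-x).
\]
The left side is convex in $t$ and equals one at $t=0$. The right side is at least one when $x\geq\rho^2$. For each $\xi$ the event is therefore increasing in $t$. Its probability can only grow when $1-1/R_0$ is replaced by a Beta$(q,m-q)$ variable. By the first paragraph of the proof of Proposition \ref{p:nonnull}, this gives (\ref{main}).

Finally let $r\geq1$. The matrix $\Omega$ is the Gram matrix of the $p$ sequences $(\eta_l^{1/2}Z_{l,j})_l$ in $\ell^2$. Let $\Pi$ project onto the span of those with $j\in C$, and put $P=I-\Pi$ and $\Lambda={\rm diag}(\eta)$. The Schur complement of $\Omega_{CC}$ is the Gram matrix of the other sequences after $P$ is applied. It is unchanged when the other coordinates of $Z_l$ are replaced by their population regression residuals on $Z_{l,C}$, and these residuals are independent of $\Pi$.

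Given $\Pi$, the Schur complement therefore has law $\mathcal{W}_{p-r}(\eta',\Sigma')$. Here $\Sigma'$ is the Schur complement of $\Sigma_{CC}$, and $\eta'$ lists the non-zero eigenvalues of $P\Lambda P$, not yet normalized. We have $\eta_0'\leq\eta_0$ and $\sum\eta_l'\geq1-r\eta_0$, so $2\sum\eta_l'/\eta_0'\geq2/\eta_0-2r$. Moreover $\sum\eta_l'^2\leq\tr(P\Lambda^2)$ and $2n\Lambda-n^2\Lambda^2\leq I$, so
\[
\frac{(\sum\eta_l')^2}{\sum\eta_l'^2}\geq2n\sum\eta_l'-n^2\sum\eta_l'^2\geq\tr\{P(2n\Lambda-n^2\Lambda^2)\}\geq n-r.
\]
The case $r=0$ thus applies conditionally with the same $m$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Here $n=(L+\theta)^2/(L+\theta^2)=L+O(1)$ and $n\eta_0=\theta(L+\theta)/(L+\theta^2)\leq\theta$. The beta tail is $O\{L^{q-1}(1+c)^{-L}\}$. Multiple coherence increases with $J$, so it suffices to bound (\ref{exact}) from below for $q=1$. Substituting $G_0=t\sum_{l\geq1}G_l$ and integrating out the sum gives
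\[
E\exp(-cQ_1^2/Q_2)=L\int_0^\infty\left\{1+t+c\,\frac{(1+\theta t)^2}{1+\theta^2t}\right\}^{-L-1}\dif t.
\]
At $t=0$ the function in braces equals $1+c$ and has derivative $1-c\theta(\theta-2)$. This is negative because $x>(\theta-1)^{-2}$. On some fixed interval the function is therefore bounded by a constant smaller than $1+c$, and the result follows.
\end{proof}

\subsection*{Proofs of Propositions \ref{p:blocks} and \ref{p:weights}}

\begin{proof}[Proof of Proposition \ref{p:blocks}]
For a positive definite $4\times4$ matrix $W$, the statistic equals $1-\det(I-\Theta\Theta^{\rH})$, where $\Theta=W_{11}^{-1/2}W_{12}W_{22}^{-1/2}$. Let $W$ be standard complex Wishart with $m$ degrees of freedom. Factorizing its density shows that $W_{11}$, $W_{22}$ and $\Theta$ are independent, and that $\Theta$ has density $c_m\det(I-\Theta\Theta^{\rH})^{m-4}$, where $c_m=\pi^{-4}(m-1)(m-2)^2(m-3)$.

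Take five weights equal to one and $L$ weights equal to $t/L$. As $L\to\infty$, the unnormalized $\Omega$ tends to $W+tI$ with $m=5$. At the same time $n\to n_t=(5+t)^2/5$ and $n\eta_0\to1+t/5$. Replacing $W$ by $W+tI$ multiplies $\Theta$ on each side by a function of the corresponding diagonal block. The density of the result is continuous at the origin, where it equals $c_5\{E\det(I+tW_{11}^{-1})^2\}^2$.

The logarithmic derivative of this at $t=0$ is $4E\,\tr(W_{11}^{-1})=8/3$. That of $c_{n_t}$ is $2(1/4+2/3+1/2)=17/6$, which is larger. Choose $t$ small and then $x$ small. The statistic is then less likely to be at most $x$ for $W+tI$ than under the Wishart law with $n_t$ degrees of freedom. By weak convergence, the strict inequality persists for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:weights}]
(i) As $h_\kappa\leq1/\kappa$, Plancherel's theorem gives $\kappa\eta_0\leq\sup|\Psi_0|^2$. The Hilbert--Schmidt norm of $K$ gives
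\[
\frac1n=\iint h_\kappa(u)h_\kappa(v)|\mathcal{P}(u-v)|^2\dif u\,\dif v=\frac1\kappa\int(1-|x|/\kappa)_+|\mathcal{P}(x)|^2\dif x\geq\frac{I_0-I_1/\kappa}{\kappa}.
\]

(ii) This is a discrete reverse R\'enyi entropy inequality of the kind studied by \citet{MT}. Scale the largest term to one, and let $v_1\geq v_2\geq\cdots$ be the terms on one side of it, with sum $s$. The geometric sequence $g_j=\{s/(1+s)\}^j$, $j\geq1$, has the same sum. By log-concavity, $v_j-g_j$ is first non-negative and then non-positive. Since $v_j+g_j$ decreases,
\[
\sum v_j^2\geq\sum g_j^2=s^2/(1+2s)\geq s/2-1/4.
\]
Adding both sides and the largest term, the sum of squares is at least half the total.

(iii) For a Gaussian window, the weights are the eigenvalues of the Gaussian kernel $h_\kappa^{1/2}(u)\re^{-(u-v)^2/4}h_\kappa^{1/2}(v)$. They are geometric by Mehler's formula, so (ii) applies. For the rectangular window, $\sup|\Psi_0|^2=2\pi^{1/2}<2\{(2\pi)^{1/2}-2/3\}$, so (i) covers $\kappa\geq3$. For $\kappa\leq3$, Jensen's inequality gives $1/n\geq\re^{-\kappa^2/12}>1/4$, and hence $n\eta_0\leq n^{1/2}<2$.

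(iv) With $L$ segments, the weights are the eigenvalues of the average of $L$ rank one projections, so $n\leq L$. The odd-numbered projections are mutually orthogonal, as are the even-numbered ones, so $\eta_0\leq2/L$.
\end{proof}

\end{document}
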